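# Optimal Branching for Particle Approximations of Feynman-Kac Formulae with Applications to Non Linear Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem, raised by Del Moral and Miclo, of finding the best selection transition for a branching particle approximation of a Feynman-Kac formula. We compare all unbiased selections that use no future observation, with arbitrary weights, interactions and population sizes. Mutations follow the signal, the observations are stationary, and the fitness is bounded above and below. The criterion is the mean logarithmic loss on the normalizing constant, and its growth rate in time for a fixed number $N$ of particles.

At any horizon $n$, the best loss is the value of a convex program, up to an additive constant and a factor polynomial in $n$ in the number of particles. For $d$ independent copies of a finite mixing model and $N=e^{dR}$, the best loss rate is $dD(R)+o(d)$, where $D$ is a function of rate-distortion type. One explicit rule attains it for all these models, and we find the exponent at which $D$ vanishes. For a fixed strongly mixing model, the best loss rate is $\sigma_\star^2/2N+o(1/N)$, with $\sigma_\star$ explicit. For every $T$, we give examples where multinomial, remainder and stratified sampling need, on the exponential scale, $N^T$ particles to match the optimal rule with $N$.

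**Keywords:** Branching and interacting particle systems, selection schemes, long time behavior, relative entropy, nonlinear filtering.

**A.M.S. codes:** 60G35, 60K35, 65C35, 93E11, 94A34.

## 1 Introduction

### 1.1 Background and Motivations

A particle approximation of a Feynman-Kac formula alternates mutations, which the model prescribes, and selections, which the user chooses. Del Moral and Miclo [9, Section 2.3] describe several selection rules. They single out, as the main open problem, the comparison of these rules through their effect on the long time behavior. They also ask for a criterion, tied to that behavior, which determines an optimal branching transition.

The criterion used here is the following. An unbiased particle system produces an estimate $Z_n^N$ of the normalizing constant $Z_n$, and we set

$$\Delta=\limsup_{n\to\infty}\frac1n\,\mathbb E\log\frac{Z_n}{Z_n^N}.$$

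It involves no test function, and time tends to infinity before $N$ does. Our aim is to minimize it over all selection schemes.

Let us review the closest earlier work. Estimates that are uniform in time, such as those of [8, 9, 12], give orders of magnitude for standard schemes. Comparisons between schemes mostly concern the variance at a fixed horizon [10, 13, 20]. It is shown in [13, 20] that sorting the particles can remove the contribution of selection to that variance. The constant that we obtain for multinomial selection appears in the lognormal limit theorem of [4]. Twisted particle filters [22] minimize a growth rate of the variance, but they change the mutations and look at future observations.

Allocating samples in proportion to a standard deviation goes back to Neyman. The idea is used for auxiliary particle filters in [11]. It also gives the optimal variance of splitting methods for ergodic averages of Markov chains [1, 21]. Theorem 3.5 is the counterpart of these results for the loss rate and for schemes that cannot see the future.

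In high dimension, the collapse of one reweighting step is analyzed in [3, 19], and relative entropy is identified in [6] as the exponent of the sample size in importance sampling. To our knowledge, the variational descriptions of the best selection in Theorems 2.3, 3.1 and 3.4 are new.

We borrow several tools. The quantity $\mathbb E\log Z_n^N$ is the variational objective of [15, 16], and the first inequality of Lemma 2.1 is in [16] for multinomial selection. Resampling inside cells is the weighted ensemble method [14]. Giving all cells the same population is the flat histogram principle [17]. Types and the reduction to one coordinate come from information theory [7].

### 1.2 Motivating Examples

In nonlinear filtering, the fitness $g(x,y)$ is the density of the observation $y$ when the signal is at $x$. Suppose that the data come from the model and that selection preserves the total weight. Then $\Delta$ is the long run mean relative entropy between the exact prediction of the next observation and its particle approximation.

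If the observations are constant, the model is time homogeneous. Then $\Delta$ is the bias of the particle estimate of the top Lyapunov exponent, known in diffusion Monte Carlo as the population control bias.

The usual test of the effect of dimension is the model made of $d$ independent copies of a given one. Such a model could of course be treated coordinate by coordinate. Its purpose is to measure what selection of whole particles can achieve.

### 1.3 Description of the Models

#### 1.3.1 The Feynman-Kac Model

Let $E$ and $F$ be Polish spaces, $K$ a Markov kernel on $E$, and $o\in E$. Let $Y=(Y_k)_{k\in\mathbb Z}$ be any stationary $F$-valued process, and put $g_k(x)=g(x,Y_k)$ for a measurable function $g$. On paths started at $x_0=o$ we define

$$\gamma_n(dx_1,\dots,dx_n)=\prod_{k=1}^nK(x_{k-1},dx_k)\,g_k(x_k),\qquad Z_n=\gamma_n(1),\qquad P_n=\gamma_n/Z_n .$$

A function on $E$ acts on a path through its last state, and $I(\cdot|\cdot)$ denotes relative entropy. The first of the following conditions is always in force. The second is assumed only where stated.

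$(\mathcal G)$ ***There is $a>1$ such that $1/a\le g\le a$.***

$(\mathcal K)$ ***There are $m\ge1$, $\epsilon>0$ and a probability $\nu$ such that $\epsilon\nu\le K^m(x,\cdot)\le\epsilon^{-1}\nu$ for all $x$.***

We call the model *finite mixing* if $E$ and $F$ are finite and some power $K^m$ has positive entries. This implies $(\mathcal K)$.

#### 1.3.2 Selection Schemes

Generation $0$ is one particle at $o$ with weight $1$. Generation $k$ consists of $N_k$ particles, each carrying a path and a positive weight. We write $\Gamma_k$ for the weighted sum of the Dirac masses at these paths.

Selection replaces each particle by a random finite number of weighted copies, its children. There are $N_{k+1}$ children in all, and $\widehat\Gamma_k$ is their weighted measure. We impose only two requirements on the law of the children given $Y$ and the past of the system.

- It is *unbiased*: the mean total weight of the children of a particle is the weight of that particle.
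- It is *online*: it depends on $Y$ only through $Y_1,\dots,Y_k$.

The children then make independent $K$-steps, and their weights are multiplied by $g_{k+1}$. Let $\mathcal F_k$ be generated by the whole of $Y$ and by the system up to generation $k$. We have $\mathbb E(\Gamma_n|Y)=\gamma_n$. The loss and the loss rate of a scheme $S$ are

$$\mathcal L_n(S)=\mathbb E\log\frac{Z_n}{\Gamma_n(1)}\in[0,\infty],\qquad \Delta(S)=\limsup_{n\to\infty}\frac{\mathcal L_n(S)}n .$$

We denote by $\Delta^\star(N)$ the infimum of $\Delta(S)$ under the constraint $\limsup_n n^{-1}\sum_{k\le n}\mathbb EN_k\le N$. We denote by $\Delta^\star_{\rm fix}(N)$ the infimum under the stronger constraint $N_k\le N$.

All the branching selections of [9, Section 2.3.3] are schemes in this sense. The Poisson and binomial ones can die out, so their loss rate is infinite. Two families play a special role.

A *classical scheme* produces exactly $N$ children, all of weight $\Gamma_k(1)/N$, whose parents are conditionally independent. Multinomial sampling, remainder stochastic sampling and stratified sampling in any order are classical.

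A *cell scheme* splits the population into cells and gives each cell $c$, of total weight $W_c$, a quota $n_c\ge1$. It draws $n_c$ children independently from $c$, in proportion to the weights, and gives each the weight $W_c/n_c$. It preserves the total weight.

### 1.4 Outline and Contents

Section 2 determines which laws on paths a scheme can produce. Under $(\mathcal G)$ alone, this reduces optimal branching at a fixed horizon to a convex program, up to a polynomial factor in the number of particles (Theorem 2.3).

Section 3 treats the loss rate. For $d$ copies of a finite mixing model, Theorem 3.1 gives the optimum as $d\to\infty$ and a rule that attains it, and Theorem 3.4 gives the critical number of particles. For a fixed model satisfying $(\mathcal K)$, Theorem 3.5 gives the optimum as $N\to\infty$.

Section 4 specializes to filtering and shows on examples how far classical schemes can be from optimal.

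## 2 Structural Properties

### 2.1 The Limiting Process

Assume $(\mathcal K)$ in this subsection. Put $Q_kf=K(g_kf)$ and $Q_{k,n}=Q_{k+1}\cdots Q_n$. The kernel $Q_{k,k+m}$ has a $\nu$-density between $\epsilon a^{-m}$ and $a^m/\epsilon$. By Birkhoff's theorem [5] (see also [2]) it contracts Hilbert's projective metric, on measures and on functions, by a fixed factor less than one. Hence the limits

$$\eta_k=\lim_{j\to-\infty}\frac{\delta_xQ_{j,k}}{Q_{j,k}1(x)},\qquad h_k=\lim_{n\to\infty}\frac{Q_{k,n}1}{\eta_k(Q_{k,n}1)}$$

exist, uniformly in $x$ and $Y$. Set $\lambda_k=\eta_{k-1}(Q_k1)$ and $H_k=g_kh_k/\lambda_k$. These sequences are stationary, and $\eta_k,\lambda_k$ depend only on $Y_{\le k}$. For some constant $C$,

$$\eta_k(h_k)=1,\qquad KH_{k+1}=h_k,\qquad C^{-1}\le h_k,H_k\le C. \tag{1}$$

The same contraction gives constants $\varepsilon_L\to0$ such that, for $L\ge m$,

$$e^{-\varepsilon_L}h_{k-L}(x)\,\eta_k\ \le\ \frac{\delta_xQ_{k-L,k}}{\lambda_{k-L+1}\cdots\lambda_k}\ \le\ e^{\varepsilon_L}h_{k-L}(x)\,\eta_k . \tag{2}$$

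In particular $\mathbb E\log Z_n=n\Lambda+O(1)$, where $\Lambda=\mathbb E\log\lambda_1$.

### 2.2 Path Laws Produced by Selection

A *plan* of horizon $n$ is a pair $(q,\rho)$ of the following kind.

- The *target* $q$ is a law on paths of length $n$ which depends on $Y_1,\dots,Y_n$. We write $q_k$ for the law of its first $k$ steps.
- For $1\le k\le n$, the *allocation* $\rho_k$ is a law on paths of length $k-1$ which depends only on $Y_1,\dots,Y_{k-1}$.

We write $\rho_k\otimes K$ for $\rho_k$ extended by one $K$-step.

**Lemma 2.1** *Let $\mathcal L_n(S)<\infty$, and let $q$ be the law, given $Y$, of a path drawn from $\Gamma_n/\Gamma_n(1)$. There are allocations $\rho_k$ such that*

$$\mathbb E\,I(q|P_n)\le\mathcal L_n(S)\qquad\text{and}\qquad q_k\le \mathbb E(N_k|Y)\ \rho_k\otimes K .$$

**Proof:** We condition on $Y$. For a bounded function $f$ on paths, two applications of Jensen's inequality give

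$$\log\gamma_n(e^f)\ge\mathbb E\log\Gamma_n(e^f)\ge\mathbb E\log\Gamma_n(1)+q(f).$$

The first claim follows from the formula $I(q|P_n)=\sup_f[q(f)-\log P_n(e^f)]$.

The first $k$ steps of the drawn path form the path of some particle of generation $k$. So $q_k$ is bounded by the mean counting measure of that generation. This measure is the mean counting measure of the children selected at time $k-1$, extended by $K$. The latter has mass $\mathbb E(N_k|Y)$ and depends only on $Y_1,\dots,Y_{k-1}$. We normalize it to obtain $\rho_k$. ∎

The next lemma is the converse. In it we fix $Y$ and start from any weighted population $\Gamma_0$ of mass one. Paths then include $x_0$, and $\gamma_k$ stands for $\mathbb E\Gamma_k$. The operators $Q_{k,L}$ act on functions of paths by integrating over the continuation.

**Lemma 2.2** *Let $\varphi\ge0$ satisfy $\gamma_L(\varphi)\le1$, and put $\varphi_k=Q_{k,L}\varphi$. Let $r_0,\dots,r_{L-1}\ge0$ be functions of paths such that*

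$$\gamma_{k-1}(r_{k-1})\le1\quad\text{and}\quad g_k\varphi_k\le B\,r_{k-1}\quad\gamma_k\text{-a.e.},\qquad 1\le k\le L.$$

*Consider a cell scheme in which $r_k$ has a constant value $r_k(c)$ on each cell, and $W_c\,r_k(c)/n_c\le\Gamma_k(r_k)/N'$. Then*

$$\mathbb E\,|\Gamma_L(\varphi)-\gamma_L(\varphi)|\le L\sqrt{B/N'} .$$

**Proof:** The sequence $U_k=\Gamma_k(\varphi_k)$ is a martingale from $\gamma_L(\varphi)$ to $\Gamma_L(\varphi)$. The particles of generation $k$ are independent given $\mathcal F_{k-1}$, and they almost surely avoid any given $\gamma_k$-null set. Therefore

$$\operatorname{Var}(U_k|\mathcal F_{k-1})\le\sum_c\frac{W_c}{n_c}\Gamma_{k-1}\big(1_c\,K[(g_k\varphi_k)^2]\big)\le B\sum_c\frac{W_c\,r_{k-1}(c)}{n_c}\Gamma_{k-1}(1_c\,\varphi_{k-1})\le\frac B{N'}\Gamma_{k-1}(r_{k-1})\,U_{k-1}.$$

Both $\Gamma_{k-1}(r_{k-1})$ and $U_{k-1}$ have mean at most one. Taking square roots and using the Cauchy-Schwarz inequality, we get $\mathbb E|U_k-U_{k-1}|\le\sqrt{B/N'}$. ∎

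### 2.3 Optimal Branching at a Fixed Horizon

Consider the following convex program over plans, whose constraints are linear:

$$V_n(N)=\inf\big\{\mathbb E\,I(q|P_n)\ :\ q_k\le N\,\rho_k\otimes K\ \text{ for }1\le k\le n\big\}.$$

**Theorem 2.3** *Assume only $(\mathcal G)$, and let $n,N\ge1$. Every scheme with at most $N$ particles per generation satisfies $\mathcal L_n\ge V_n(N)$. Some scheme with at most $1+16\,n^5(\log a)^2N$ particles per generation satisfies $\mathcal L_n\le V_n(N)+1$.*

**Proof:** The lower bound is Lemma 2.1. For the upper bound, take a feasible plan of value at most $V_n(N)+1/2$. This value is finite, since the law of the $K$-chain is a feasible target. Let $\varphi=dq/d\gamma_n$. Let $r_{k-1}$ be the density with respect to $\gamma_{k-1}$ of the absolutely continuous part of $\rho_k$. The constraints give $g_k\varphi_k\le Nr_{k-1}$.

Let each particle be its own cell. Split the particle of path $\xi$ and weight $w$ into $\max(1,\lceil N'w\,r_k(\xi)/\Gamma_k(r_k)\rceil)$ children, with $0/0=0$. This rule is online, and the population grows by at most $N'$ per step.

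We condition on $Y$ and put $U=\Gamma_n(\varphi)$. Then $\mathbb EU=1$, and $\mathbb E|U-1|\le n\sqrt{N/N'}$ by Lemma 2.2. Jensen's inequality gives

$$\Gamma_n(\varphi\log\varphi)\ge U\log\big(U/\Gamma_n(1)\big).$$

The left side has mean $I(q|P_n)-\log Z_n$, and $\mathbb E(U\log U)\ge0$. Hence $\mathbb E[U\log(Z_n/\Gamma_n(1))]\le I(q|P_n)$. Selection preserves the total weight, so $|\log(Z_n/\Gamma_n(1))|\le2n\log a$. Averaging over $Y$,

$$\mathcal L_n\le\mathbb E\,I(q|P_n)+2n^2(\log a)\sqrt{N/N'} .$$

It remains to take $N'=16\,n^4(\log a)^2N$. ∎

## 3 Long Time Behavior

### 3.1 Models of Large Dimension

Fix a finite mixing model. Its $d$-fold version has kernel $K^{\otimes d}$ and fitness $\prod_ig(x^i,Y_k^i)$, where $Y^1,\dots,Y^d$ are independent copies of $Y$. The answer is expressed through plans for a *single* copy:

$$D_n(R)=\inf\Big\{\mathbb E\,I(q|P_n)\ :\ \sum_{k=1}^n\mathbb E\,I(q_k|\rho_k\otimes K)\le nR\Big\}.$$

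We call $I(q_k|\rho_k\otimes K)$ the *cost* of step $k$. Mixing two plans shows that $D_n$ is convex. It is nonincreasing, and following $K$ gives $D_n(0)\le2n\log a$. So the functions $D_n/n$ are equicontinuous on $(0,\infty)$.

The *type rule* is the following cell scheme. Cut time into blocks of length $L=\lceil\sqrt{\log d}\,\rceil$. At a time $k$ with $jL\le k<(j+1)L$, the *type* of a particle is the empirical distribution, over $1\le i\le d$, of the words

$$(x^i_{jL},\dots,x^i_k\,;\ Y^i_{jL+1},\dots,Y^i_k).$$

There are at most $\tau_d=(d+1)^{(|E||F|)^L}=e^{o(d)}$ types. Particles of the same type form a cell, and every cell receives the quota $\lfloor N/\tau_d\rfloor$, whatever its weight. The cells and quotas do not depend on $K$, on $g$ or on the law of $Y$.

**Theorem 3.1** *For a finite mixing model and $R>0$, the limit $D(R)=\lim_nD_n(R)/n$ exists. For the $d$-fold model with $N=e^{dR}$,*

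$$\Delta^\star(N)\ge d\,D(R)\quad\text{for every }d,\qquad\text{and}\qquad\lim_{d\to\infty}\frac1d\,\Delta(\text{type rule})=D(R).$$

*In particular $\Delta^\star(N)/d$ and $\Delta^\star_{\rm fix}(N)/d$ both converge to $D(R)$.*

The proof uses two lemmas. Let $D_n^{(d)}$ be the function $D_n$ of the $d$-fold model.

**Lemma 3.2** *We have $D_n^{(d)}(dR)\ge d\,D_n(R)$.*

**Proof:** A target defines a joint law of a path $X$ and of $(Y_1,\dots,Y_n)$. In this proof all time indices lie in $\{1,\dots,n\}$. By the chain rule, the best $\rho_k$ is the law of $X_{<k}$ given $Y_{<k}$, and the mean cost is then

$$\mathbb E\,I\Big(\operatorname{Law}(X_k,Y_{\ge k}\,|\,X_{<k},Y_{<k})\ \Big|\ K(X_{k-1},\cdot)\otimes\operatorname{Law}(Y_{\ge k}|Y_{<k})\Big). \tag{3}$$

In the $d$-fold model the reference measure in (3) is a product, and its $i$-th factor depends only on the past of coordinate $i$. Relative entropy with respect to a product dominates the sum of the relative entropies of the marginals. By convexity, the $i$-th of these decreases in mean when we stop conditioning on the other coordinates. So (3) dominates the sum of the same quantities for the laws of $(X^i,Y^i)$.

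The same two steps apply to $\mathbb E\,I(q|P_n)$. We obtain $d$ plans for one copy. By convexity, their average has costs and value at most $1/d$ times those of the original plan. ∎

The next lemma turns a constraint on the average cost into a constraint at each step, valid from any starting point. Put $\underline D=\liminf_nD_n(R)/n$.

**Lemma 3.3** *Let $\varepsilon>0$. There are $R_1<R$ and $C<\infty$ with the following property. For every large $L$ and every starting point $x_0\in E$, there is a plan of horizon $L$ such that*

$$\mathbb E\max_{x_0}I(q_k|\rho_k\otimes K)\le R_1\quad(1\le k\le L),\qquad\mathbb E\max_{x_0}\,q\Big(\log\frac{dq}{d\gamma_L}\Big)\le L(\underline D-\Lambda+\varepsilon),$$

*where $\gamma_L$ is started at $x_0$. Moreover $q$ and the $\rho_k$ give mass at least $e^{-CL}$ to every path of positive $K$-probability.*

**Proof:** Take a large $n$ and a plan $(q^\circ,\rho^\circ)$, feasible for $D_n(R)$, of value at most $n(\underline D+\varepsilon/2)$. Choose $A>0$ such that all entries of $K^m$ are at least $e^{-A}$.

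A *period* has $m+n$ steps. The first $m$ follow the $K$-chain conditioned to end at $o$. The last $n$ are drawn from $q^\circ$, applied to the $n$ corresponding observations. For $0\le s<m+n$, the target of phase $s$ follows $K$ for $s$ steps, runs as many complete periods as fit, and then follows $K$ again.

Its allocation at step $k$ is given by the same recipe, except that $\rho^\circ$ replaces $q^\circ$ in a stretch which is still in progress. It uses only observations before time $k$.

The cost is zero at a $K$-step and at most $A$ at a conditioned step. Inside a $q^\circ$-stretch it is the corresponding cost of $(q^\circ,\rho^\circ)$, which does not depend on $x_0$. Distinct phases place a given time $k$ at distinct positions in the period. By stationarity and convexity, the uniform mixture of the phases has expected maximal cost at most $R+mA/n$ at each step.

Now mix it, with weight $\theta=mA/(nR)$, with the plan that always follows $K$. The bound becomes $R_1=R(1-\theta^2)$, and the lower bound $e^{-CL}$ holds.

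The functional $q(\log dq/d\gamma_L)$ is convex in $q$. A complete period contributes to it at most $I(q^\circ|P_n)-\log Z_n+A+m\log a$, evaluated at shifted observations. Any other step contributes at most $\log a$. Each phase has $L/(m+n)+O(1)$ periods and at most $2(m+n)$ other steps. So the expected maximum is at most

$$L\big(\underline D-\Lambda+\varepsilon/2+O(1/n)\big)+O(n).$$

This proves the claim for $n$ large and then $L$ large. ∎

**Proof of Theorem 3.1:** Take a scheme that satisfies the constraint defining $\Delta^\star(e^{dR})$. By Lemma 2.1 and the concavity of the logarithm, it yields a plan of value at most $\mathcal L_n$ and of total mean cost at most $\sum_{k\le n}\log\mathbb EN_k\le n(dR+o(1))$. Lemma 3.2 and equicontinuity give

$$\Delta^\star(e^{dR})\ge d\,\limsup_nD_n(R)/n .$$

It remains to show that $\limsup_d\Delta(\text{type rule})/d\le\underline D$.

Consider one block. Shift time so that it starts at $0$, condition on $\mathcal F_0$, and normalize $\Gamma_0$ to have mass one. Let $q$ and $\rho_k$ now denote the products over the coordinates of the plans of Lemma 3.3. Put $R'=(R_1+R)/2$ and $b=\underline D-\Lambda+2\varepsilon$. For a path $x=(x_0,\dots,x_L)$ of the $d$-fold model, write $\pi_k(x)=\prod_{j\le k}K(x_{j-1},x_j)g_j(x_j)$. Let $\mathcal A$ be the set of paths with $\pi_L(x)>0$ such that

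$$q_k(x)\le e^{dR'}\rho_k(x)K(x_{k-1},x_k)\quad(1\le k\le L),\qquad q(x)\le e^{dLb}\,\pi_L(x).$$

Given $Y$ and $x_0$, the logarithm of each of these $L+1$ ratios is, under $q$, a sum of $d$ independent terms of size $O(L)$. Their means are bounded by the maxima appearing in Lemma 3.3. These maxima are independent and identically distributed functions of the $Y^i$, also of size $O(L)$. Two applications of Chebyshev's inequality show that, outside an event of probability $O(L^3/d)$ for $Y$,

$$\min_{x_0\in E^d}q(\mathcal A)\ge1-O(L^3/d).$$

We apply Lemma 2.2 with

$$\varphi=1_{\mathcal A}\,q/\pi_L,\qquad r_{k-1}=\rho_k/\pi_{k-1},\qquad B=e^{dR'},\qquad N'=\lfloor N/\tau_d\rfloor .$$

We have $\gamma_{k-1}(r_{k-1})\le1$, and $\gamma_L(\varphi)$ is the $\Gamma_0$-average of $q(\mathcal A)$. If a path of length $k$ has no continuation in $\mathcal A$, then $\varphi_k=0$ there. Otherwise $g_k\varphi_k\le g_kq_k/\pi_k\le Br_{k-1}$. Since $r_k$ is a product over the coordinates of one and the same function, it depends only on the type. The condition on the quotas holds because $W_cr_k(c)\le\Gamma_k(r_k)$.

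As $L\sqrt{B/N'}\to0$, we get $\Gamma_L(\varphi)\ge1/2$ with probability $1-o(1)$, uniformly over the blocks. On this event $\Gamma_L(1)\ge e^{-dLb}/2$, because $\varphi\le e^{dLb}$. In all cases $\Gamma_L(1)\ge a^{-dL}$. Therefore

$$\mathbb E\log\Gamma_L(1)\ge-dL\,(b+o(1)).$$

Summing over the blocks gives $\Delta\le d(\Lambda+b+o(1))=d(\underline D+2\varepsilon+o(1))$. Since $\varepsilon$ is arbitrary, the theorem follows, including the existence of the limit. ∎

We now find how many particles make the loss rate $o(d)$. Put $\bar h_k=\mathbb E(h_k|Y_{\le k})$ and

$$R_\star=\mathbb E\big[\eta_0K(H_1\log H_1)\big]-\mathbb E\big[\eta_0(\bar h_0\log\bar h_0)\big].$$

**Theorem 3.4** *For a finite mixing model and $R>0$, we have $D(R)=0$ if and only if $R\ge R_\star$. There is $c>0$ such that $D(R)\ge c\,(R_\star-R)_+^2$.*

**Proof:** The first $k$ steps of $P_n$ have law $(P_{k-1}\otimes K)\,H_{k,n}(x_k)$, where

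$$H_{k,n}=g_k\,(Q_{k,n}1)\,Z_{k-1}/Z_n .$$

These functions are uniformly bounded above and below. Define

$$\bar h_{k,n}=\mathbb E(KH_{k,n}\,|\,Y_1,\dots,Y_{k-1}),\qquad\psi_k(x)=\log\frac{H_{k,n}(x_k)}{\bar h_{k,n}(x_{k-1})}.$$

The plan $q=P_n$, $\rho_k=\bar h_{k,n}P_{k-1}$ has value zero and mean costs $\mathbb E\,P_n(\psi_k)$.

Let $\min(k,n-k)\to\infty$. By (2), $H_{k,n}-H_k\to0$, and the law of the last state under $P_{k-1}$ approaches $\eta_{k-1}$. By stationarity and martingale convergence, $\bar h_{k,n}-\bar h_{k-1}\to0$ in $\mathbb L^1$. So $\mathbb E\,P_n(\psi_k)\to R_\star$, and

$$\mathbb E\,P_n(\Psi)=nR_\star+o(n),\qquad\text{where }\Psi=\textstyle\sum_{k\le n}\psi_k .$$

Hence $D(R)=0$ for $R>R_\star$, and by continuity also for $R=R_\star>0$.

Conversely, take any plan. Since $\rho_k$ depends only on $Y_1,\dots,Y_{k-1}$, we have $\mathbb E[(\rho_k\otimes K)(e^{\psi_k})]=1$. The variational formula for relative entropy and Jensen's inequality give $\mathbb E\,I(q_k|\rho_k\otimes K)\ge\mathbb E\,q(\psi_k)$.

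Under $P_n$ the path is a Markov chain whose $m$-step transition probabilities are uniformly bounded below. So the Doob martingale of $\Psi$ has uniformly bounded increments. Hoeffding's lemma and the variational formula then give

$$|q(\Psi)-P_n(\Psi)|\le C\sqrt{n\,I(q|P_n)} .$$

Thus $nR\ge nR_\star-C\sqrt{nD_n(R)}-o(n)$, which proves the last claim. ∎

### 3.2 Large Populations

We return to general state spaces and let $N\to\infty$ in a fixed model. Put

$$v_k=K(H_{k+1}^2)-h_k^2,\qquad\bar v_k=\mathbb E(v_k|Y_{\le k}).$$

Thus $v_k(x)$ is the variance of $H_{k+1}$ after one mutation from $x$, and $\bar v_k$ is its best online prediction. Define

$$\sigma_\star^2=\big(\mathbb E\,\eta_0(\sqrt{\bar v_0})\big)^2\ \le\ \sigma_{\rm fix}^2=\mathbb E\big[\eta_0(\sqrt{\bar v_0})^2\big]\ \le\ \sigma_{\rm cl}^2=\mathbb E\,\eta_0(v_0)\ \le\ \sigma_{\rm mult}^2=\mathbb E\,\eta_0K(H_1^2)-1 .$$

**Theorem 3.5** *Assume $(\mathcal G)$ and $(\mathcal K)$. As $N\to\infty$,*

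$$2N\Delta^\star(N)\to\sigma_\star^2,\qquad 2N\Delta_{\rm fix}^\star(N)\to\sigma^2_{\rm fix}.$$

*For classical schemes, all limit points of $2N\Delta$ lie in $[\sigma_{\rm cl}^2,\sigma_{\rm mult}^2]$. For multinomial sampling the limit is $\sigma_{\rm mult}^2$.*

**Proof:** Put $M_k=\Gamma_k(h_k)/(\lambda_1\cdots\lambda_k)$, and define $\widehat M_k$ in the same way from $\widehat\Gamma_k$. By (1), the sequence $M_0,\widehat M_0,M_1,\dots$ is a martingale given $Y$. Let $\Theta(t)=t-1-\log t\ge0$. For a scheme with $\Delta<\infty$, (1) and (2) give

$$\mathcal L_n=\sum_{k<n}\ell_k+O(1),\qquad\ell_k=-\mathbb E\log\frac{M_{k+1}}{M_k}=\mathbb E\,\Theta\Big(\frac{\widehat M_k}{M_k}\Big)+\mathbb E\,\Theta\Big(\frac{M_{k+1}}{\widehat M_k}\Big).$$

*Lower bounds.* We may assume that $N\Delta$ stays bounded, so that $\Delta\to0$. Fix a small $\theta>0$. Take $u_k=1$ for $\Delta^\star$, and $u_k=\eta_k(\sqrt{\bar v_k})$ for $\Delta^\star_{\rm fix}$. Put

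$$f_k=\frac{u_kv_k}{\sqrt{\bar v_k+\theta}},\qquad A_k=\frac{\widehat\Gamma_k(f_k)}{\widehat\Gamma_k(h_k)}\le C_\theta .$$

We first bound $\mathbb EA_k$ from below. Let $W=\widehat M_k/M_{k-L}$. Unbiasedness and (2) give $\mathbb E(WA_k)\ge e^{-\varepsilon_L}\mathbb E\,\eta_0(f_0)$. Since $W$ has mean one, Pinsker's inequality gives

$$(\mathbb E|W-1|)^2\le-2\,\mathbb E\log W\le2(\ell_{k-L}+\dots+\ell_k).$$

Consequently

$$\liminf_n\frac1n\sum_{k<n}\mathbb EA_k\ \ge\ e^{-\varepsilon_L}\,\mathbb E\,\eta_0(f_0)-C_\theta\sqrt{2(L+1)\Delta}. \tag{4}$$

We next bound $\mathbb EA_k$ from above. Let the children have positions $\xi_i$ and weights $w_i$, and set

$$p_i=\frac{w_ih_k(\xi_i)}{\widehat\Gamma_k(h_k)},\qquad s_i=\frac{w_i\sqrt{v_k(\xi_i)}}{\widehat\Gamma_k(h_k)},\qquad\text{so that}\qquad A_k=\sum_is_i\,u_k\sqrt{\frac{v_k}{\bar v_k+\theta}}(\xi_i).$$

Given the children, $M_{k+1}/\widehat M_k-1$ is a sum of independent centered variables, bounded by $Cp_i$ and of variances $s_i^2$. The ratio $M_{k+1}/\widehat M_k$ stays in a compact subset of $(0,\infty)$. Hence $\mathbb E\sum_is_i^2\le C\ell_k$.

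At most $1/\theta$ children have $p_i>\theta$. By the Cauchy-Schwarz inequality they contribute at most $C_\theta\sqrt{\ell_k}$ to $\mathbb EA_k$.

By convexity, replacing their terms by zero can only decrease $\mathbb E\,\Theta(M_{k+1}/\widehat M_k)$. The inequality $\Theta(1+t)\ge t^2/2-t^3/3$ then gives

$$\ell_k\ge(\tfrac12-C\theta)\ \mathbb E\sum_{i\,:\,p_i\le\theta}s_i^2 .$$

The scheme is online, so the children are independent of $Y$ given $Y_{\le k}$. It follows that

$$\mathbb E\Big[u_k^2\sum_i\frac{v_k}{\bar v_k+\theta}(\xi_i)\Big]\le\mathbb E[u_k^2N_{k+1}].$$

In both cases the time average of the right side has upper limit at most $N\,\mathbb Eu_0^2$. The Cauchy-Schwarz inequality now yields

$$\limsup_n\frac1n\sum_{k<n}\mathbb EA_k\ \le\ \Big(\frac{N\Delta\ \mathbb Eu_0^2}{1/2-C\theta}\Big)^{1/2}+C_\theta\sqrt\Delta. \tag{5}$$

We combine (4) and (5), and let $N\to\infty$, $L\to\infty$ and $\theta\to0$, in this order. The result is

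$$\mathbb Eu_0^2\ \liminf_N2N\Delta\ \ge\ \big(\mathbb E[u_0\,\eta_0(\sqrt{\bar v_0})]\big)^2,$$

which contains both lower bounds.

*Schemes with small weights.* Suppose that the scheme preserves the total weight, and that the children are conditionally independent with $\mathcal F_k$-measurable weights at most $C\,\Gamma_k(1)/N$. Put $\mu_k=\Gamma_k/\Gamma_k(1)$. The ratio $M_{k+1}/M_k$ is then a sum of independent terms of size $O(1/N)$ and stays in a compact subset of $(0,\infty)$. A Taylor expansion gives

$$\ell_k=\tfrac12\,\mathbb E\operatorname{Var}(M_{k+1}/M_k\,|\,\mathcal F_k)+O(N^{-3/2}). \tag{6}$$

Let $f$ be a function on $E$ with $|f|\le1$, which may depend on $Y$. The difference $\Gamma_k(f)/\Gamma_{k-L}(1)-\mu_{k-L}Q_{k-L,k}f$ is a sum of $L$ martingale increments, each of variance at most $C_L/N$. With (2), this gives

$$\mathbb E|\mu_k(f)-\eta_k(f)|\le C\varepsilon_L+C_L/\sqrt N,\qquad k\ge L. \tag{7}$$

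For a classical scheme, $N$ times the variance in (6) equals $(\mu_k(v_k)+e_k)/\mu_k(h_k)^2$. Here $e_k$ is the average over the children of the conditional variance of $h_k$ at the parent. It satisfies $0\le e_k\le\operatorname{Var}_{\mu_k}(h_k)$, with equality on the right for multinomial sampling. The claims on classical schemes follow from (6) and (7).

*Upper bounds.* Take a finite partition $\mathcal P$ of $E$ and a function $\alpha_k(x)$, bounded above and below. We ask that it be constant on the elements of $\mathcal P$, and be a fixed function of $x$ and of a fixed number of recent observations. In the first few steps it may be arbitrary. Use the cells of $\mathcal P$ with quotas

$$n_c=\lceil N'\mu_k(c)\,\alpha_k(c)\rceil .$$

Let $h_k^{\mathcal P}$ be the conditional expectation of $h_k$ given $\mathcal P$ under $\eta_k$, and put $\tilde v_k=v_k+(h_k-h_k^{\mathcal P})^2$. The variance in (6) is at most $\mu_k(\tilde v_k/\alpha_k)/(N'\mu_k(h_k)^2)$. The population is at most $N'\mu_k(\alpha_k)+|\mathcal P|$. By (7), we may take $N'=(1-o(1))N/\mathbb E\eta_0(\alpha_0)$, and

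$$\limsup_N2N\Delta^\star(N)\le\mathbb E\,\eta_0(\alpha_0)\ \mathbb E\,\eta_0(\tilde v_0/\alpha_0).$$

Replacing $\alpha_k$ by $\alpha_k/\mu_k(\alpha_k)$ and taking $N'=N-|\mathcal P|$ gives in the same way

$$\limsup_N2N\Delta_{\rm fix}^\star(N)\le\mathbb E\big[\eta_0(\alpha_0)\,\eta_0(\tilde v_0/\alpha_0)\big].$$

Now refine $\mathcal P$ along a sequence generating the Borel sets, and lengthen the window of observations. By martingale convergence, $\mathbb E\,\eta_0(|\tilde v_0-v_0|)\to0$. We may also arrange that $\mathbb E\,\eta_0(|\alpha_0-\sqrt{\bar v_0+\theta}|)\to0$, with fixed upper and lower bounds on $\alpha_0$. Conditioning on $Y_{\le0}$ replaces $v_0$ by $\bar v_0$ in the limits. Letting $\theta\to0$ ends the proof. ∎

**Remarks 3.6:**

- The optimal rule places particles with density $\sqrt{\bar v_k}$ relative to the filter, and corrects for this through the weights. Unlike the type rule, it requires knowledge of the model.
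- Letting the population size vary gives a strict gain exactly when $\eta_0(\sqrt{\bar v_0})$ is not almost surely constant. The size should then follow this function of the observations.

## 4 Applications to Non Linear Filtering

### 4.1 Observations Generated by the Model

Assume $(\mathcal K)$. Suppose that $g(x,\cdot)$ is a probability density and that $(X,Y)$ is the corresponding stationary hidden Markov model. Then $\eta_k$ is the law of $X_k$ given $Y_{\le k}$. The function $H_1$ is the density of the law of $X_1$ given all the observations, relative to its law given $Y_{\le0}$.

Given $Y_{\le0}$, the variable $h_0(x)$ is a bounded limit of likelihood ratios of mean one. So $\bar h_0=1$, and Theorems 3.1 and 3.4 give the following.

**Corollary 4.1** *For a finite mixing model that generates its own observations, $R_\star$ is the mutual information between $X_1$ and $(Y_1,Y_2,\dots)$ given $Y_{\le0}$. In the $d$-fold model with $N=e^{dR}$, $R>0$, every scheme has loss rate at least $c\,d\,(R_\star-R)_+^2$. The type rule has loss rate $o(d)$ whenever $R\ge R_\star$.*

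Thus, when $R_\star>0$, no unbiased online selection removes the curse of dimensionality. Its exponent is the information on the state that the whole future of the observations has yet to reveal. Local particle filters [18] escape this bound because they lie outside our class of schemes.

The constants of Theorem 3.5 can also be compared in dimension $d$. Put

$$\bar m=\mathbb E(K(H_1^2)|Y_{\le0}),\qquad \alpha=\mathbb E\,\eta_0(\bar m),\qquad\beta=\mathbb E\,\eta_0(h_0^2).$$

Since $\eta$, $h$ and $H$ tensorize, the $d$-fold model satisfies

$$\sigma^2_{\rm cl}=\alpha^d-\beta^d,\qquad\sigma_\star^2\le\big(\mathbb E\,\eta_0(\sqrt{\bar m})\big)^{2d}. \tag{8}$$

Suppose that $\beta<\alpha$ and that $\bar m$ is not almost surely constant. Then, as $N\to\infty$, classical schemes lose more than the optimal one by a factor exponential in $d$.

### 4.2 Delayed Observations

Let $(B_k)$ be independent symbols with a positive law $u$ on a finite set. The *delay line* of length $T$ has signal $X_k=(B_k,\dots,B_{k+T-1})$ and fitness $g(B_k,Y_k)$, where $Y$ is stationary and $F$ is finite. It is a finite mixing model with $m=T$. Let $u^y$ be the law proportional to $u\,g(\cdot,y)$, and put

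$$\delta(R)=\min\big\{\mathbb E\,I(w^{Y_1}|u^{Y_1})\ :\ \mathbb E\,I(w^{Y_1}|u)\le R\big\},$$

the minimum being over families $(w^y)$ of laws on the symbols. This function does not depend on $T$. It is convex and nonincreasing, and by compactness it is continuous on $[0,\infty)$.

**Theorem 4.2** *Consider $d$ copies of a delay line of length $T$, and $R>0$. Any sequence of classical schemes with $N=\lfloor e^{dR}\rfloor$ particles satisfies*

$$\liminf_{d\to\infty}\Delta/d\ \ge\ \delta(R/T).$$

**Proof:** Put $G_k=\Gamma_k(1)/\Gamma_{k-1}(1)$. A particle $\xi$ of generation $k\ge1$ has on average $g_k(\xi)/G_k$ children.

For $0\le j<T$, group the particles of generation $k+j$ according to their ancestor in generation $k$. The members of a group have the same fitness, since it is determined by symbols that this ancestor already carried. The number of children of a group is a sum of independent Bernoulli variables. If its mean is $z$, it is less than $z/2$ with probability at most $e^{-z/8}$. Hence, outside an event of probability $TNe^{-d^2/8}$, each of these groups that has any children has at least $z/d^2$ of them, provided $d\ge2$.

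Draw a particle from $\Gamma_n/\Gamma_n(1)$, and call $(x_k)$ its path. The groups containing its ancestors all have children, and no group has more than $N$. Outside the above event, for $k\le n-T$,

$$N\ \ge\ d^{-2T}\prod_{j=0}^{T-1}\frac{g_{k+j}(x_{k+j})}{G_{k+j}} .$$

The logarithms of these factors are $O(d)$. Taking logarithms and expectations and summing over $k$, we get

$$\mathbb E\Big[\sum_{k\le n}\log g_k(x_k)-\log\Gamma_n(1)\Big]\le nd\,\big(R/T+o(1)\big)+O(d),$$

where $o(1)$ refers to $d\to\infty$. Let $q$ be the law of the drawn path given $Y$, and $\mathbb K$ the law of the signal. The inequality $\mathbb E\,I(q|P_n)\le\mathcal L_n$ of Lemma 2.1 says precisely that the left side is at least $\mathbb E\,I(q|\mathbb K)$.

Under $\mathbb K$ and under $P_n$, the symbols $B_k^i$ with $T\le k\le n$ are independent, with laws $u$ and $u^{Y_k^i}$ respectively. Let $w^y$ be the average over these symbols of their conditional laws, in the drawn path, given $Y_k^i=y$. Superadditivity and convexity of relative entropy give

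$$d(n-T+1)\,\mathbb E\,I(w^{Y_1}|u)\le\mathbb E\,I(q|\mathbb K),\qquad d(n-T+1)\,\mathbb E\,I(w^{Y_1}|u^{Y_1})\le\mathcal L_n .$$

We let $n\to\infty$, then $d\to\infty$, and use the continuity of $\delta$. ∎

**Example 4.3** Suppose that $Y$ is constant, equal to $y$, and that $g(\cdot,y)$ is not constant. Drawing each new symbol from a fixed law $w$ is a plan with cost $I(w|u)$ per step. So $D(R)\le\delta(R)$ for every $T$. The function $\delta$ decreases strictly until it vanishes at $R=I(u^y|u)$.

For $0<R\le I(u^y|u)$, classical schemes therefore need an exponent at least $TR$ to match the type rule with exponent $R$. On the exponential scale, they need $N^T$ particles instead of $N$.

**Example 4.4** A large gap also occurs when the model generates the data. Take the symbols $\ast,0,1$ with probabilities $\frac12,\frac14,\frac14$, and $F=\{0,1\}$. Let $g(\ast,y)=\frac12$. For $b\in\{0,1\}$, let $g(b,y)=1-p$ if $y=b$ and $g(b,y)=p$ otherwise, where $0<p<\frac12$. The observations are independent fair bits.

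The plan that always chooses $\ast$ shows that $D(\log2)\le\log2$, for all $T$ and $p$. On the other hand,

$$\delta(0)=\tfrac14\log\frac1{4p(1-p)} .$$

Take $p$ small and then $T$ large. With $N=2^d$ particles, the loss rate per coordinate of classical schemes is then arbitrarily large as $d\to\infty$. That of the type rule is at most $\log2+o(1)$.

The same model with $T=2$ illustrates (8). Put $\chi(b)=\mathbb E[(2g(b,Y_1))^2]$, which is not constant and satisfies $u(\chi)>1$. Then $\bar m(b_0,b_1)=\chi(b_1)\,u(\chi)$, and $\beta=u(\chi)<\alpha=u(\chi)^2$. So both conditions stated after (8) hold.

We have not determined the loss rate of classical schemes in large dimension for a general model. In particular, we do not know whether they always attain the critical exponent of Corollary 4.1 in the long run, as the type rule does.
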